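# Iterated Shapley Values: Optimal Nonlinear Axiomatic Attribution for Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attribution methods are commonly judged by the inclusion AUC of the rankings they induce, and the linearity of the Shapley value has been blamed for poor rankings. We determine how much nonlinearity can help on monotone convex games with $n$ players, or equivalently under the deletion metric for monotone submodular utilities. We introduce the iterated Shapley value, an average of $r$ adaptively weighted Shapley values. It satisfies all the standard axioms except linearity, including efficiency. The area over its inclusion curve is at most $2n^{1/(2r+1)}$ times the optimum. This exponent is best possible for every $r$: no ranking rule built from $r$ rounds of polynomially many exact linear measurements improves it, whether or not the rule obeys any axiom. In particular, the Shapley value has the optimal one-round exponent $1/3$, each further round lowers the exponent, and $O(\varepsilon^{-1}\log n)$ rounds give ratio $2+\varepsilon$. The method converges to the egalitarian least core and can be approximated with $\tilde O(n^2)$ utility evaluations per round.

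## 1 Introduction

The Shapley value (Shapley, 1953) divides the utility of a group among its members, and it is the only rule satisfying a short list of axioms. In data and feature attribution it is mostly used to rank players. The ranking is then tested by including or deleting players in that order and measuring the area under the resulting curve (AUC).

Several negative results exploit the null space of linear methods (Bilodeau et al., 2024; Wang et al., 2024; Li et al., 2026a,b; Fried, 2026). In response, Li et al. (2026a,b) proposed nonlinear methods that also give up efficiency. They verified the remaining axioms and reported better AUC in experiments. These works do not quantify how far from optimal a linear method must be, or how much a nonlinear one can gain. On the positive side, Chi et al. (2026) give an inclusion guarantee for semi-values on submodular games, which vanishes as the curvature tends to one.

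We settle both quantitative questions for monotone convex games, in which players are complements. There, maximizing the inclusion AUC is the monotone submodular minimum linear ordering problem. That problem has 2-approximations based on convex programming or exact submodular minimization (Iwata et al., 2012; Fokkink et al., 2019; Farhadi et al., 2024). To our knowledge, the best ratio was not known for linear methods or for any bounded number of adaptive rounds.

**Our contributions.** We measure the nonlinearity of a method by the number $r$ of rounds in which it takes linear measurements of the game. Arbitrary computation is allowed between rounds and at the end.

- Every deterministic rule with $r$ rounds and polynomially many measurements has approximation ratio $\Omega\big(r^{-1}(n/\log n)^{1/(2r+1)}\big)$. So does every randomized rule that uses utility evaluations (Theorem 4.1).
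- The iterated Shapley value relaxes only linearity (Theorem 4.2) and has ratio at most $2n^{1/(2r+1)}$ (Theorem 4.3). For $r=1$ it is the Shapley value. A weaker guarantee holds for approximately convex games (Proposition 4.4).
- The method approaches the egalitarian least core within polylogarithmically many rounds (Theorem 4.5). Its guarantees survive sampling, with no additional rounds (Theorem 4.6).

Several ingredients have precedents. When the dual game is a coverage function, our weight update is the matrix scaling of Sinkhorn (1964), whose limit Hayashi et al. (2024) relate to principal partitions. Monotonicity of weighted Shapley values in their weights was studied by Monderer et al. (1992). Our comparison process resembles the ascending auction of Kelso and Crawford (1982), and the counting argument for Theorem 4.5 resembles that of Agrawal et al. (2018). Hard instances that reveal one layer per round appear in Balkanski and Singer (2018). Adding a quadratic game to keep an invisible perturbation convex appears in Fried (2026).

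## 2 Background

### 2.1 Notation

Let $N=\{1,\dots,n\}$ with $n\ge2$, and write $x(S)=\sum_{i\in S}x_i$. A game is a function $U:2^N\to\mathbb R$. Its *dual*
$$f(S)=U(N)-U(N\setminus S)$$
is the utility lost when $S$ leaves. We write $f(i\mid S)=f(S\cup\{i\})-f(S)$.

A game is *convex* if $U(S\cup\{i\})-U(S)$ is nondecreasing in $S\subseteq N\setminus\{i\}$. Let $\mathcal C_n$ be the set of monotone convex games. Then $U\in\mathcal C_n$ exactly when $f$ is monotone and submodular.

### 2.2 Axioms

An attribution method $\phi$ assigns a vector in $\mathbb R^n$ to each game. We use the axioms listed by Li et al. (2026a).

- **Linearity:** $\phi$ is a linear map.
- **Consistency:** a new player whose marginal contribution always equals $c$ receives $c$, and the other scores do not change.
- **Equal treatment:** interchangeable players receive equal scores.
- **Monotonicity:** a player whose marginal contributions are all nonnegative (nonpositive) has a nonnegative (nonpositive) score.
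- **Efficiency:** the scores sum to $U(N)-U(\emptyset)$.
- **Translation invariance:** adding a constant to $U$ changes no score.

A method is *anonymous* if it commutes with relabeling the players. This implies equal treatment.

### 2.3 Weighted Shapley Values

Given weights $w\in(0,\infty)^N$, let the players leave at independent exponential times $T_i$ with rates $w_i$. Let $B_i=\{k:T_k<T_i\}$. The weighted Shapley value of $U$ (Kalai and Samet, 1987) is
$$\varphi_i(f;w)=\mathbb E\,f(i\mid B_i).$$
It is linear in $U$ and unchanged when $w$ is rescaled. Equal weights give the Shapley value.

For $J\subseteq N$, the *contraction of $f$ to $J$* is
$$g(S)=f(S\cup(N\setminus J))-f(N\setminus J),\qquad S\subseteq J.$$
It is monotone and submodular whenever $f$ is.

**Lemma 2.1.** *Let $f$ be monotone and submodular with $f(\emptyset)=0$.*

*(a) $0\le\sum_{i\in S}\varphi_i(f;w)\le f(S)$ for every $S$. If $f(\{i\})>0$, then $\varphi_i(f;w)>0$.*

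*(b) $\varphi_i(f;w)/w_i$ is nonincreasing in every coordinate of $w$, including $w_i$.*

*(c) If $g$ is the contraction to $J$ and $i\in J$, then $\varphi_i(f;w)\ge\varphi_i(g;w_J)$.*

*(d) If $P\subseteq H$ and $w_i\ge\lambda>0$ for all $i\in P$, then*
$$\sum_{i\in H}\varphi_i(f;w)\ge\frac{\lambda}{\lambda+w(N\setminus H)}\,f(P).$$

*Proof.* For (a), we have $0\le f(i\mid B_i)\le f(i\mid B_i\cap S)$, and the right side sums over $i\in S$ to $f(S)$. Also, $B_i=\emptyset$ with positive probability.

For (b), put $R_i(u)=\{k\ne i:T_k<u\}$. Then
$$\frac{\varphi_i(f;w)}{w_i}=\int_0^\infty e^{-w_iu}\,\mathbb E f(i\mid R_i(u))\,du. \tag{1}$$
Increasing $w_i$ decreases the first factor. Increasing any other weight stochastically enlarges $R_i(u)$, which cannot increase the second.

Part (c) follows from $f(i\mid B_i)\ge g(i\mid B_i\cap J)$.

For (d), let $R\subseteq H$ be the set of players who leave before every member of $N\setminus H$. It is an initial segment of the departure order, so
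$$\sum_{i\in H}f(i\mid B_i)\ge f(R)\ge f(R\cap P)\ge\sum_{i\in R\cap P}f\big(i\mid\{k\in P:k<i\}\big).$$
Each $i\in P$ lies in $R$ with probability $w_i/(w_i+w(N\setminus H))$. Take expectations, and note that the last marginals sum over $P$ to $f(P)$. ∎

## 3 Motivations

### 3.1 Evaluating Player Rankings

For a ranking $\pi$, let $S_k(\pi)$ be its first $k$ players. The inclusion AUC is $\sum_{k=1}^nU(S_k(\pi))$. Ratios of AUC values change when a constant is added to $U$, so we use the area *over* the same curve:
$$\mathrm{AOC}(\pi)=\sum_{k=0}^{n-1}f(N\setminus S_k(\pi))=(n+1)U(N)-U(\emptyset)-\mathrm{AUC}(\pi).$$
Minimizing the AOC is the same as maximizing the AUC. Let $\mathrm{OPT}=\min_\pi\mathrm{AOC}(\pi)$. A method has *ratio* at most $\rho$ on a class of games if, on each of them, every ranking by nonincreasing score has $\mathrm{AOC}\le\rho\,\mathrm{OPT}$.

The middle expression is also the deletion AUC of the utility function $f$, which records what remains as the best-ranked players are removed. Our results therefore apply to deletion experiments with monotone submodular utilities, by using that utility directly as $f$. The games $U$ and $f$ have the same Shapley value.

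On monotone games every ranking has ratio at most $n$, and equal treatment prevents any substantial improvement on that whole class. To see this, split $N$ into two halves and let $U(S)$ count the halves that $S$ meets. Scores are constant on each half, so some ranking by score lists one entire half first. Its AOC exceeds $n/2$, while $\mathrm{OPT}=3$. A structural assumption such as convexity is thus necessary.

Monotonicity also matters. For general nonnegative submodular objectives, the best ordering ratio with polynomially many evaluations is $\Theta(\sqrt{n/\log n})$ (Abboud and Schwartz, 2026).

### 3.2 Existing Nonlinear Methods

For $1<p<\infty$, the method $\phi^p$ of Li et al. (2026a) returns the vector $x$ from the pair $(x,b)$ minimizing $\sum_S|b+x(S)-U(S)|^p$. They prove that it is consistent. Its ratio is nevertheless close to the trivial bound.

**Proposition 3.1.** *The ratio of $\phi^p$ on $\mathcal C_n$ is $\Omega(n/(p\log n))$.*

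*Proof.* We may assume $d=\lceil p\log_2(5n^2)\rceil<n$. Let $D=\{1,\dots,d\}$ and
$$U(S)=\mathbf 1[D\subseteq S]+n^{-2}|S\setminus D|.$$
By consistency, players outside $D$ receive $n^{-2}$, and the other scores come from the $d$-player game $\mathbf 1[S=D]$.

In that game the zero fit has error norm 1, so the optimal fit has $p$-norm at most 2. Pairing $S$ with $S\cup\{i\}$ gives $2^d|x_i/2|^p\le2^p$, and hence $|x_i|<n^{-2}$. So $D$ is ranked last and $\mathrm{AOC}\ge n$. Ranking $D$ first gives $\mathrm{OPT}\le d+1$. ∎

The egalitarian least core $\phi^{\rm ELC}$ does much better. In the convention of Li et al. (2026a), the least core of a convex game is its core
$$\{x:\ x(N)=f(N),\ x(S)\le f(S)\text{ for all }S\}.$$
Thus $\phi^{\rm ELC}$ is the minimum-norm point $x$ of the core, which is the solution of Dutta and Ray (1989). Fujishige (1980) showed that its lower level sets are tight:
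$$x(O)=f(O)\quad\text{whenever }O=\{i:x_i<\tau\}. \tag{2}$$
Ranking by these levels has ratio at most 2 (Fokkink et al., 2019; Farhadi et al., 2024), but finding them requires exact submodular minimization. We now describe what can be achieved between one linear step and this fully nonlinear solution.

## 4 Main Results

### 4.1 How Unreliable Are Methods with Few Rounds

A *measurement* specifies real coefficients $u(S)$ and returns $\sum_Su(S)U(S)$ exactly. An *$(r,Q)$-procedure* takes at most $Q\ge1$ measurements in $r$ rounds and outputs a ranking. Each round may depend on all earlier answers, and computation is unrestricted. An *evaluation* is a measurement of a single value $U(S)$.

**Theorem 4.1.** *Let $\Lambda=\lceil4\ln(Qn^4)\rceil$, and let $m$ be a positive integer with $s:=2^{r+1}\Lambda m^{2r+1}\le n$. For every deterministic $(r,Q)$-procedure there is $U\in\mathcal C_n$, with $U(\emptyset)=0$ and $1\le U(N)\le1+2/n$, on which the output $\pi$ satisfies*
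$$\mathrm{AOC}(\pi)\ge n-s,\qquad\text{whereas}\qquad\mathrm{OPT}\le 4rn/m.$$
*For every randomized $(r,Q)$-procedure that uses only evaluations, there is such a game on which this holds with probability at least $1-2n^{-4}$. In both cases the ratio on $\mathcal C_n$ is at least*
$$\frac1{32r}\Big(\frac n\Lambda\Big)^{1/(2r+1)}.$$

The case $r=1$ covers every linear attribution method. It also covers any function of all semi-values and of polynomially many linear interaction scores, as well as Algorithm 1 of Li et al. (2026a) with a polynomial sample budget. The gradient method of Li et al. (2026b) with $r$ steps is an $(r,2nr)$-procedure.

The failure is also extreme in terms of the AUC itself. Let $Q$ be polynomial and $r=o(\log n/\log\log n)$, and take $m=\lfloor\frac12(n/\Lambda)^{1/(2r+2)}\rfloor$. The procedure then attains inclusion AUC $o(n)$ on a game whose optimum is $(1-o(1))n$.

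### 4.2 The Iterated Shapley Value

Start from equal weights $w^1=\mathbf 1$. For $t=1,\dots,r$, using departure rates $w^t$, set
$$y_i^t=\mathbb E\,f(i\mid B_i),\qquad w_i^{t+1}=\frac{w_i^t}{\mathbb E\,|f(i\mid B_i)|}. \tag{3}$$
The denominator vanishes only for a null player, whose weight we leave unchanged. The *iterated Shapley value* is
$$\psi^r(U)=\frac1r\sum_{t=1}^ry^t.$$
It is defined for every game, and $\psi^1$ is the Shapley value. On monotone games the update is $w_i^{t+1}=w_i^t/y_i^t$, so $\psi^r$ is an $(r,nr)$-procedure. A player with a small score tends to leave earlier in the next round. This exposes contributions that were hidden by the earlier departure of others.

**Theorem 4.2.** *On all games, $\psi^r$ is anonymous and satisfies consistency, equal treatment, monotonicity, efficiency and translation invariance. It is linear if and only if $r=1$.*

*Proof.* The construction depends only on $f$ and commutes with relabeling. Each $f(i\mid B_i)$ is a marginal contribution of $i$ in $U$, and these sum to $f(N)$. This gives every listed axiom except consistency.

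A new player with constant marginal contribution $c$ has $y^t=c$ in every round. Its departure time affects no other player's marginal contribution. By induction on $t$, all other weights and scores are unchanged.

For nonlinearity, take $U(S)=\mathbf 1[1\in S]+\mathbf 1[\{1,2\}\subseteq S]$. Player 1 receives $1$ and $1/2$ in the two summands. In their sum, $y_1^t=1+w_1^t/(w_1^t+w_2^t)>y_2^t$. Hence $w_1^t<w_2^t$ for $t\ge2$, and $\psi_1^r(U)<3/2$ for $r\ge2$. ∎

**Theorem 4.3.** *For every $r\ge1$ and $U\in\mathcal C_n$, every ranking $\pi$ by nonincreasing $\psi^r(U)$ satisfies*
$$\mathrm{AOC}(\pi)\le2\,n^{1/(2r+1)}\,\mathrm{OPT}.$$

Theorems 4.1 and 4.3 determine the best ratio with polynomially many measurements, for all $r$ and up to logarithmic factors.

| Rounds | Ratio of $\psi^r$ is at most | Lower bound for every procedure |
|---|---|---|
| 1 (Shapley value) | $2n^{1/3}$ | $\Omega((n/\log n)^{1/3})$ |
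| 2 | $2n^{1/5}$ | $\Omega((n/\log n)^{1/5})$ |
| $r$ | $2n^{1/(2r+1)}$ | $\Omega(r^{-1}(n/\log n)^{1/(2r+1)})$ |

A constant ratio therefore needs $\Omega(\log n/\log\log n)$ rounds, while $O(\varepsilon^{-1}\log n)$ rounds give $2+\varepsilon$. Keeping efficiency has no cost in the exponent.

The limiting constant 2 is optimal among anonymous methods. Take $\ell$ blocks of $\ell$ players, and let $U$ count the complete blocks. All scores tie. Cycling through the blocks gives $\mathrm{AOC}\ge(n-\ell)\ell$, whereas completing them one at a time gives $n(\ell+1)/2$.

The guarantee does not require exact convexity.

**Proposition 4.4.** *Let $U$ be monotone and $\kappa\ge1$. Suppose that*
$$U(S\cup\{i\})-U(S)\le\kappa\,[U(T\cup\{i\})-U(T)]\quad\text{for all }S\subseteq T\subseteq N\setminus\{i\}.$$
*Then $\psi^r$ has ratio at most $2\sqrt{r\kappa^3}\,n^{1/(2r+1)}$ on $U$.*

### 4.3 From the Shapley Value to the Egalitarian Least Core

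The iteration connects these two classical solutions, at a rate independent of the utility values.

**Theorem 4.5.** *Let $U\in\mathcal C_n$, $0<\varepsilon\le1$ and $r\ge4\varepsilon^{-2}\ln n\,\ln(n/\varepsilon)$. Then $\psi_i^r(U)\ge(1-3\varepsilon)\phi_i^{\rm ELC}(U)$ for every $i$, and*
$$\|\psi^r(U)-\phi^{\rm ELC}(U)\|_1\le6\varepsilon\,[U(N)-U(\emptyset)].$$

### 4.4 Computation

The expectations in (3) are sums of exponentially many terms, but estimates with small relative error suffice. For $U\in\mathcal C_n$ and $\alpha\ge1$, an *$\alpha$-run* starts from $w^1=\mathbf 1$ and uses any vectors $y^t$ with
$$\alpha^{-1}\varphi(f;w^t)\le y^t\le\alpha\,\varphi(f;w^t).$$
It sets $w_i^{t+1}=w_i^t/y_i^t$, leaving the weight unchanged if $y_i^t=0$, and returns $\bar y=\frac1r\sum_ty^t$. The only 1-run returns $\psi^r$.

**Theorem 4.6.** *Let $U\in\mathcal C_n$ and $\varepsilon,\delta\in(0,1)$. With $O(rn^2\varepsilon^{-2}\log(nr/\delta))$ evaluations in $r$ rounds, one can produce a $(1+\varepsilon)$-run with probability at least $1-\delta$. Ranking by the output of such a run gives $\mathrm{AOC}\le2(1+\varepsilon)n^{1/(2r+1)}\mathrm{OPT}$.*

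The exponent $1/(2r+1)$ is thus also optimal for randomized procedures that use only evaluations.

## 5 Conclusion

On monotone convex games, linearity has a polynomial cost in ranking quality. The Shapley value already has the best exponent available in one round, so nonlinear processing of polynomially many fixed measurements cannot lower it. Adaptive reweighting attains the optimal exponent for every number of rounds and keeps all the other axioms. Our bounds leave a factor $O(r(\log n)^{1/(2r+1)})$ open, and the lower bound for randomized procedures covers evaluations only. We have not tested the method empirically.

## Appendix A. Missing Proofs

### A.1 Proof of Theorem 4.1

We construct a dual function $F$ and take $U(S)=F(N)-F(N\setminus S)$. Every measurement of $U$ is then a linear functional of $F$.

**Construction.** Put $s_0=0$. For $1\le t\le r+1$, put
$$k_t=\Lambda(2m^2)^{t-1},\qquad s_t=2mk_t.$$
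Then $s_{r+1}=s$, and $s_{t-1}/k_t=1/m$ for $t\ge2$. Given sets $A_1,\dots,A_{r+1}$ of size $\lceil n/m\rceil$, not necessarily disjoint, define
$$h_t(S)=\frac{|S\cap A_t|+\min\{|S\setminus A_t|,\,s_{t-1}\}}{k_t},$$
$$f_t(S)=\min\Big\{1,\ \sum_{l\le t}h_l(S)+\sum_{l=t+1}^{r+1}\frac{|S|}{k_l}\Big\}.$$
Each $f_t$ is a truncated sum of monotone submodular functions, so it is monotone and submodular. It depends only on $A_1,\dots,A_t$, and $f_t(N)=1$. Define the exceptional families
$$\mathcal E_t=\{S:\ |S|\ge s_t,\ |S\cap A_t|<k_t\}.$$
We use four facts.

1. *If $S\notin\mathcal E_t$, then $f_l(S)=f_t(S)$ for all $l\ge t$.* If $|S\cap A_t|\ge k_t$, all these values equal 1. Otherwise $|S|<s_t$, so $h_l(S)=|S|/k_l$ for every $l>t$.

2. *For fixed $S$ and uniformly random $A_t$, we have $\Pr(S\in\mathcal E_t)\le1/(Qn^4)$.* If $|S|\ge s_t$, then $|S\cap A_t|$ is hypergeometric with mean at least $2k_t$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963), and it gives probability at most $e^{-k_t/4}\le e^{-\Lambda/4}$.

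3. *For the dual $f_{r+1}$, we have $\mathrm{OPT}\le4rn/m-2$.* Rank $\bigcup_tA_t$ first. Any set avoiding this union has value at most $r/m$. The AOC is therefore at most $(r+1)(n/m+1)+rn/m$. This is at most $4rn/m-2$ because $n/m\ge4$.

4. *If the set $L$ of the last $s$ players of $\pi$ is not in $\mathcal E_{r+1}$, then $\mathrm{AOC}(\pi)\ge n-s$ for the dual $f_{r+1}$.* Indeed, $f_{r+1}(L)=1$, and $N\setminus S_k(\pi)\supseteq L$ for $k\le n-s$.

**Randomized evaluations.** Fix the procedure's random bits, and draw the sets $A_t$ independently and uniformly. Consider the execution in which round $t$ is answered using $f_t$. Its queries in round $t$ depend only on $A_1,\dots,A_{t-1}$, and its output depends only on $A_1,\dots,A_r$.

By Fact 2, with probability at least $1-(Q+1)/(Qn^4)\ge1-2n^{-4}$, no set at which $f_t$ is queried lies in $\mathcal E_t$, and $L\notin\mathcal E_{r+1}$. By Fact 1, this execution is then the true execution on $F=f_{r+1}$. Averaging gives a fixed choice of the sets for which the same probability bound holds over the random bits. Facts 3 and 4 finish this case.

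**Arbitrary measurements.** An exact measurement can detect a change on very few sets. We cancel such changes by a uniformly small correction.

**Lemma A.1.** *Let $X$ be finite, and let $V\subseteq\mathbb R^X$ be a subspace of dimension at most $Q$. There is a probability measure $\mu$ on $X$ with the following property. For every $D:X\to[-1,1]$ supported on a set $\mathcal E$, there is $c\in\mathbb R^X$ with $\|c\|_\infty\le Q\mu(\mathcal E)$ and $D-c\perp V$.*

*Proof.* We may assume $d=\dim V\ge1$. Choose $u_1,\dots,u_d\in V$ of unit $\ell_1$ norm whose determinant, in a fixed basis of $V$, has maximal absolute value. This is an Auerbach basis: by Cramer's rule, every $u\in V$ has coefficients at most $\|u\|_1$ in absolute value.

Put $\mu=\frac1d\sum_k|u_k|$. Then $|u(S)|\le Q\mu(S)\|u\|_1$ for all $u\in V$ and $S\in X$. So the functional $u\mapsto\langle u,D\rangle$ has norm at most $Q\mu(\mathcal E)$ on $(V,\|\cdot\|_1)$. A Hahn–Banach extension to $\ell_1(X)$ is represented by the required $c$. ∎

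Let $X$ be the family of nonempty subsets of $N$. All functions below vanish at $\emptyset$. Put
$$q(S)=\frac{2n|S|-|S|^2}{n^3}.$$
An adversary answers round $t$ as follows.

- Let $V_t$ be the span of all measurements requested up to and including round $t$, viewed as functionals of the dual. Let $\mu_t$ be given by Lemma A.1.
- Choose $A_t$ with $\mu_t(\mathcal E_t)\le1/(Qn^4)$. This is possible by Fact 2 and averaging.
- If $t\ge2$, Fact 1 shows that $f_t-f_{t-1}$ is supported on $\mathcal E_{t-1}$. Choose $c_{t-1}$ with $\|c_{t-1}\|_\infty\le n^{-4}$ and $f_t-f_{t-1}-c_{t-1}\perp V_{t-1}$.
- Answer according to $F_t=f_t+q-\sum_{l<t}c_l$.

After the procedure outputs $\pi$, use Fact 2 to choose $A_{r+1}$ with $L\notin\mathcal E_{r+1}$. Define $c_r$ and $F=F_{r+1}$ in the same way. Since $F_{t+1}-F_t\perp V_t$ and the spaces $V_t$ increase, $F$ agrees with every answer given.

Let $c=\sum_{l\le r}c_l$. As $r\le n/2$, we have $\|c\|_\infty\le1/(2n^3)$. The first differences of $q$ are at least $n^{-3}$, and its mixed second differences equal $-2n^{-3}$. Hence $q-c$ is monotone and submodular, with values in $[0,2/n]$.

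So $F=f_{r+1}+q-c$ is the dual of a game in $\mathcal C_n$. Passing from $f_{r+1}$ to $F$ increases each AOC by an amount between 0 and 2. Facts 3 and 4 give the two claimed bounds.

**The ratio.** Let $z=(n/\Lambda)^{1/(2r+1)}$. The claim is trivial if $z<2$. Otherwise take $m=\lfloor z/2\rfloor\ge z/4$. Then $s\le n/2$, and the ratio is at least $m/(8r)\ge z/(32r)$. ∎

### A.2 Proof of Theorem 4.3

Fix an $\alpha$-run with output $\bar y$. We prove the more general bound $2\alpha n^{1/(2r+1)}$. The weights of the run may oscillate, so we first bound them by a process whose weights only increase.

**Lemma A.2.** *Let $g$ be the contraction of $f$ to a nonempty set $J$, and suppose $g(\{i\})>0$ for all $i\in J$. For every $\theta>0$ there is $v\in[1,\infty)^J$ such that*

*(i) $\varphi_i(g;v)\le\theta$ whenever $v_i>1$;*

*(ii) $v_i\ge\big(\theta/(\alpha\bar y_i)\big)^r$ for every $i\in J$.*

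*Proof.* All denominators below are positive by Lemma 2.1(a) and (c). Set $v^1=\mathbf 1$ and
$$v_i^{t+1}=v_i^t\max\Big\{1,\frac{\theta}{\varphi_i(g;v^t)}\Big\},$$
and take $v=v^{r+1}$.

We prove (i) for every $v^t$ by induction. Since $v^{t+1}\ge v^t$, Lemma 2.1(b) gives
$$\varphi_i(g;v^{t+1})\le\frac{v_i^{t+1}}{v_i^t}\,\varphi_i(g;v^t)=\max\{\varphi_i(g;v^t),\theta\}.$$
If $v_i^{t+1}>1$, then either $v_i^t>1$ or $\varphi_i(g;v^t)<\theta$. In both cases the maximum equals $\theta$.

For (ii), put $W^t=(\theta/\alpha)^{t-1}w_J^t$. We claim that $W^t\le v^t$, which holds for $t=1$. Lemma 2.1(c) and scale invariance give $\alpha y_i^t\ge\varphi_i(g;W^t)$. Lemma 2.1(b) and the induction hypothesis then give
$$W_i^{t+1}=\frac{\theta W_i^t}{\alpha y_i^t}\le\frac{\theta W_i^t}{\varphi_i(g;W^t)}\le\frac{\theta v_i^t}{\varphi_i(g;v^t)}\le v_i^{t+1}.$$
Finally, $W_i^{r+1}=(\theta/\alpha)^r/\prod_ty_i^t$, and $\prod_ty_i^t\le\bar y_i^{\,r}$ by the AM–GM inequality. ∎

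The next lemma compares the low-scoring players with an arbitrary competing set $N\setminus J$. The error depends on $|J|$ and not on $n$.

**Lemma A.3.** *For every $J\subseteq N$ and $\tau>0$,*
$$f(\{i:\bar y_i\le\tau\})\le f(N\setminus J)+\alpha\,|J|^{1+1/r}\,\tau.$$

*Proof.* Remove from $J$ all players with $f(i\mid N\setminus J)=0$. By submodularity, this leaves $f(N\setminus J)$ unchanged. By monotonicity, the remaining players still have positive marginals. We may therefore assume that the contraction $g$ to $J$ is positive on singletons.

Let $j=|J|$ and $P=\{i\in J:\bar y_i\le\tau\}$. The left side is at most $f(N\setminus J)+g(P)$, so it suffices to bound $g(P)$ for nonempty $P$. If $j=1$ and $P=\{i\}$, then $g(P)\le\alpha y_i^t$ for all $t$ by Lemma 2.1(c). Hence $g(P)\le\alpha\tau$.

For $j\ge2$, apply Lemma A.2 with $\theta=\alpha\tau j^{1/r}$. By (ii), $v_i\ge j$ on $P$, so $P\subseteq H:=\{i\in J:v_i>1\}$. Let $b=j-|H|=v(J\setminus H)$. Property (i) and Lemma 2.1(d) give
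$$(j-b)\theta\ge\sum_{i\in H}\varphi_i(g;v)\ge\frac j{j+b}\,g(P).$$
Thus $g(P)\le\theta(j^2-b^2)/j\le\theta j$. ∎

**Lemma A.4.** *Let $f$ be monotone, let $x\in[0,\infty)^N$, and let $\beta,\gamma\ge1$. Suppose that for all $S,J\subseteq N$ and $\tau>0$,*
$$x(S)\le\beta f(S),\qquad f(\{i:x_i\le\tau\})\le f(N\setminus J)+\gamma|J|^{1+1/r}\tau.$$
*Then every ranking $\pi$ by nonincreasing $x$ has $\mathrm{AOC}(\pi)\le2\sqrt{\beta\gamma}\,n^{1/(2r+1)}\,\mathrm{OPT}$.*

*Proof.* The second hypothesis extends to $\tau=0$ by taking a limit. Let $\pi^*$ be optimal, and put $\tau_k=x_{\pi(k)}$ and $o_j=f(N\setminus S_j(\pi^*))$. The rearrangement inequality gives
$$\sum_{k=1}^nk\tau_k\le\sum_{k=1}^nk\,x_{\pi^*(k)}=\sum_{j=0}^{n-1}x(N\setminus S_j(\pi^*))\le\beta\,\mathrm{OPT}.$$

Fix $\rho\ge1$. For $u\in[k-1,k)$, apply the second hypothesis with $\tau=\tau_k$ and $J=S_{\lfloor u/\rho\rfloor}(\pi^*)$. Since $|J|\le k/\rho\le n/\rho$,
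$$f(N\setminus S_{k-1}(\pi))\le o_{\lfloor u/\rho\rfloor}+\gamma\,n^{1/r}\rho^{-1-1/r}\,k\tau_k.$$
Integrate over $u\in[0,n)$. Each $o_j$ occurs on an interval of length at most $\rho$, so
$$\mathrm{AOC}(\pi)\le\big(\rho+\beta\gamma\,n^{1/r}\rho^{-1-1/r}\big)\,\mathrm{OPT}.$$
For $\rho=\sqrt{\beta\gamma}\,n^{1/(2r+1)}$, the second term in parentheses is at most $\rho$. ∎

By Lemmas 2.1(a) and A.3, the vector $\bar y$ satisfies these hypotheses with $\beta=\gamma=\alpha$. Its ratio is therefore at most $2\alpha n^{1/(2r+1)}$. Taking $\alpha=1$ proves Theorem 4.3. ∎

### A.3 Proof of Proposition 4.4

The hypothesis says that $f(i\mid T)\le\kappa f(i\mid S)$ for $S\subseteq T$. The proof of Lemma 2.1(a) then gives $\sum_{i\in S}\psi_i^r\le\kappa f(S)$. It remains to verify the second hypothesis of Lemma A.4 with $\gamma=r\kappa^2$.

We may assume that $J$ is nonempty and contains no null player. Put
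$$O=N\setminus J,\qquad j=|J|,\qquad\theta=\tau j^{1/r},\qquad u_t=\theta^{t-1}/j.$$
Let $R_1=\emptyset$ and $R_{r+1}=\{i\in J:\psi_i^r\le\tau\}$. For $2\le t\le r$, let $R_t=\{i\in J:T_i\le u_t\}$, using fresh independent departure times with rates $w^t$. We claim that for $i\in J$ and $1\le t\le r$,
$$\Pr(i\in R_{t+1})\le w_i^{t+1}u_{t+1},\qquad\mathbb E f(i\mid O\cup R_t)\le\frac{\kappa}{w_i^{t+1}u_t}. \tag{4}$$

For $t<r$, the first inequality is $1-e^{-z}\le z$. For $t=r$, we have $u_{r+1}=\tau^r$, and AM–GM gives $w_i^{r+1}\ge\tau^{-r}$ on $R_{r+1}$.

For the second inequality with $t=1$, player $i$ is the first of $J$ to leave with probability $1/j$. Hence $f(i\mid O)\le\kappa jy_i^1$, as required. For $t\ge2$, put $z=w_i^tu_t$. On the event $T_i\le u_t$ we have $B_i\subseteq O\cup(R_t\setminus\{i\})$. Therefore
$$\kappa y_i^t\ge(1-e^{-z})\,\mathbb Ef\big(i\mid O\cup(R_t\setminus\{i\})\big)=(e^z-1)\,\mathbb Ef(i\mid O\cup R_t),$$
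and $e^z-1\ge z$ completes the proof of (4).

Monotonicity and the hypothesis give
$$f(O\cup R_{t+1})\le f(O\cup R_t)+\kappa\sum_{i\in R_{t+1}}f(i\mid O\cup R_t).$$
By independence and (4), the last term has expectation at most $\kappa^2j\theta$. Summing over $t$ gives $f(O\cup R_{r+1})\le f(O)+r\kappa^2j^{1+1/r}\tau$. Since $\{i:\psi_i^r\le\tau\}\subseteq O\cup R_{r+1}$, Lemma A.4 applies. ∎

### A.4 Proof of Theorem 4.5

Write $x=\phi^{\rm ELC}(U)$, which is nonnegative because $U$ is monotone. Fix $i$ with $\tau:=x_i>0$. Let $g$ be the contraction to $J=\{k:x_k\ge\tau\}$. By (2) and the core inequalities,
$$g(S)\ge x(S)\ge\tau|S|\qquad\text{for all }S\subseteq J.$$

Apply Lemma A.2 with $\alpha=1$ and $\theta=\tau/(1+\varepsilon)^2$. Put $M=n/\varepsilon$ and $H_l=\{k\in J:v_k>M^l\}$ for $l\ge0$. Then $v(J\setminus H_l)\le\varepsilon M^{l+1}$, so property (i) and Lemma 2.1(d) give
$$\theta|H_l|\ge\frac{g(H_{l+1})}{1+\varepsilon}\ge\frac{\tau|H_{l+1}|}{1+\varepsilon}.$$
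Thus $|H_{l+1}|\le|H_l|/(1+\varepsilon)$. It follows that $H_K=\emptyset$ for
$$K=\Big\lfloor\frac{\ln n}{\ln(1+\varepsilon)}\Big\rfloor+1\le\frac{4\ln n}{\varepsilon}.$$
Property (ii) and the assumption on $r$ now give
$$\psi_i^r\ge\theta M^{-K/r}\ge\tau e^{-3\varepsilon}\ge(1-3\varepsilon)x_i.$$
The inequality is trivial when $x_i=0$. Both vectors sum to $f(N)$, so
$$\|\psi^r-x\|_1=2\sum_i(x_i-\psi_i^r)_+\le6\varepsilon f(N).\qquad∎$$

### A.5 Proof of Theorem 4.6

Fix $w$ and $i$. Sample the departure times of the other players, and compute
$$Y=\int_0^\infty w_ie^{-w_iu}f(i\mid R_i(u))\,du.$$
The set $R_i(u)$ takes $n$ values. So $Y$ is an explicit combination of at most $2n$ evaluations, which can be made simultaneously. By (1), $\mathbb EY=\varphi_i(f;w)$. We show that $\operatorname{Var}Y\le(\mathbb EY)^2$ for every $w$.

Write $Y=\int_0^\infty Y_z\,dz$, where
$$Y_z=\int_0^\infty w_ie^{-w_iu}\,\mathbf 1[f(i\mid R_i(u))>z]\,du.$$
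Fix $z$, and let $G(u)=\Pr(f(i\mid R_i(u))>z)$. The set $R_i(u+u')$ is distributed as the union of independent copies of $R_i(u)$ and $R_i(u')$. By submodularity, the family $\{S:f(i\mid S)>z\}$ is closed under taking subsets. Hence
$$G(u+u')\le G(u)\,G(u').$$
This is the "new better than used" property of reliability theory (Barlow and Proschan, 1975).

Let $T,T'$ be independent exponentials of rate $w_i$. The gap $|T-T'|$ is distributed as $T$ and is independent of $\min(T,T')$. The density of this minimum is at most twice that of $T$. Since the indicator in $Y_z$ is nonincreasing in $u$,
$$\mathbb EY_z^2=\mathbb E\,G(\max(T,T'))\le\mathbb E\,G(\min(T,T'))\cdot\mathbb E\,G(T)\le2(\mathbb EY_z)^2.$$
Minkowski's integral inequality gives $(\mathbb EY^2)^{1/2}\le\sqrt2\,\mathbb EY$, which is the variance bound.

A median of means using $O(\varepsilon^{-2}\log(nr/\delta))$ copies of $Y$ therefore has relative error at most $\varepsilon/2$, except with probability $\delta/(nr)$. Use fresh samples for each player in each round. A union bound shows that the result is a $(1+\varepsilon)$-run with probability at least $1-\delta$, and the number of evaluations is as stated. Section A.2 gives its ratio. ∎
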